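\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The blip spectral measure of generalized checkerboard matrices via a Schur complement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Structured random matrices can have spectra that live on several scales. In the generalized checkerboard ensembles of Chen, Lin, Miller and Yu, most eigenvalues have size about $\sqrt N$, while a bounded number form clusters, called blips, near multiples of $N$. They used the method of moments to relate a weighted spectral measure of each blip, averaged over $g(N)\gg N^\delta$ matrices, to the hollow GOE.

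We give a short, self-contained proof in which one Schur complement and the central limit theorem replace the moment combinatorics. When the period of the checkerboard divides $N$, the averaged measure almost surely converges vaguely to a translate of the expected spectral measure of the hollow GOE; in other residue classes an explicit diagonal matrix must be added. The convergence is weak if $g$ is polynomially bounded, or if the entries have $L^d$ norm at most $N^{1-\epsilon}$, where $d=O(\log\log N)$ is the degree of the weight. The original statement has no such condition, and we show that weak convergence can fail without one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Random matrices entered statistics with Wishart \cite{Wis} and nuclear physics with Wigner, whose semicircle law \cite{Wig} describes the spectrum of a large real symmetric matrix with independent entries of mean $0$ and variance $1$. The eigenvalues of such an $N\times N$ matrix live on the scale $\sqrt N$. A non-zero mean creates a second scale. F\"uredi and Koml\'os \cite{FK} showed that if the entries are bounded, with a common positive mean and a common variance, then one eigenvalue has order $N$ and Gaussian fluctuations of order $1$.

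Burkhardt et al.\ \cite{BCDHMSTPY} obtained a cluster of $k$ eigenvalues of order $N$ by freezing the entries whose indices agree modulo $k$. They called the cluster a \textbf{blip} and the remaining eigenvalues the \textbf{bulk}, and described the blip by the following ensemble.

\begin{defi}
A matrix from the $r\times r$ \textbf{hollow Gaussian Orthogonal Ensemble} (hollow GOE) is real and symmetric, with zero diagonal and independent standard normal entries above the diagonal.
\end{defi}

Chen, Lin, Miller and Yu \cite{CLMY} extended this to ensembles with several blips, and their main theorem is our subject. Both papers isolate a blip with a polynomial weight of growing degree, expand its moments into cyclic products, classify the products, and show that most of them cancel. The hollow GOE is recognized at the end from the terms that survive.

We use perturbation theory instead, in the tradition of \cite{FK}. Second order expansions of large eigenvalues have been carried out for random graphs in \cite{Tan,CCH} and for matrices with a variance profile in \cite{BCH}. The Gaussian limits found there concern eigenvalues of the mean matrix that are far apart on the scale of the fluctuations, which is not the case within a blip. For Wigner matrices with a repeated spike on the scale of the bulk, limits given by the spectrum of a small random matrix appear in \cite{CDF}. Our tool for handling multiplicity, a Schur complement combined with the law of inertia, is borrowed from numerical linear algebra; see Mathias \cite{Mat} and Li and Li \cite{LL}, and also the related expansion of Carlsson \cite{Car}. We assume no result from any of these papers.

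\subsection{Generalized Checkerboard Ensembles}

Write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Throughout, $a$ is a real random variable with mean $0$, variance $1$ and $\|a\|_p<\infty$ for all $p$.

\begin{defi}[\cite{CLMY}]
Let $k\in\N$ and $W=(w_1,\dots,w_k)\in\R^k$. An $N\times N$ \textbf{$(k,W)$-checkerboard matrix} is a symmetric matrix $A_N$ with entries
\begin{equation}
(A_N)_{jl}\ =\ \begin{cases} w_u & \text{if } j\equiv l\equiv u \pmod k,\\ a_{jl} & \text{if } j\not\equiv l\pmod k,\end{cases}
\end{equation}
where the $a_{jl}=a_{lj}$ with $j<l$ are independent copies of $a$.
\end{defi}

With $k=2$ and $W=(1,3)$, for instance,
\[
A_4\ =\ \begin{pmatrix} 1&a_{12}&1&a_{14}\\ a_{12}&3&a_{23}&3\\ 1&a_{23}&1&a_{34}\\ a_{14}&3&a_{34}&3\end{pmatrix}.
\]

The exact sizes of the residue classes will matter. We fix $b\in\{0,\dots,k-1\}$, and \emph{all limits are taken along $N\equiv b\pmod k$}. For $1\le u\le k$, the class $J_u=\{1\le j\le N: j\equiv u \bmod k\}$ then has size
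\begin{equation}
N_u\ =\ \frac Nk+\beta_u,\qquad\text{where}\quad \beta_u\ =\ \one_{u\le b}-\frac bk .
\end{equation}
In the main case $k\mid N$, every $\beta_u$ is zero.

\subsection{Results}

Fix $i$ with $w_i\ne0$, and set
\[
S\ =\ \{u: w_u=w_i\},\qquad k_i\ =\ |S|,\qquad \theta\ =\ \frac{w_iN}{k}.
\]
We study the blip of $k_i$ eigenvalues near $\theta$. The weight used in \cite{CLMY} to select it is $f^{2n}$, where
\begin{equation}
f(x)\ =\ x(2-x)\prod_{w_u\ne w_i}\frac{(x-w_u/w_i)(2-x-w_u/w_i)}{(1-w_u/w_i)^2}
\end{equation}
and $n=n(N)$ is any sequence of positive integers with $n\to\infty$ and $n=O(\log\log N)$. All we need about the polynomial $f$ is that it has even degree, that $f(1)=1$, and that it vanishes at $0$ and at $w_u/w_i$ for $u\notin S$. We write $d=d(N)=2n\deg f$ for the degree of the weight.

\begin{defi}[\cite{CLMY}]
The \textbf{empirical blip spectral measure} of $A_N$ is
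\begin{equation}
\mu_{A_N}\ =\ \frac1{k_i}\sum_{\lambda} f(\lambda/\theta)^{2n}\,\delta_{\lambda-\theta},
\end{equation}
where $\lambda$ runs over the eigenvalues of $A_N$ with multiplicity. Given $g:\N\to\N$ and independent copies $A_N^{(1)},\dots,A_N^{(g(N))}$ of $A_N$, the \textbf{averaged empirical blip spectral measure} is
\begin{equation}
\overline\mu_N\ =\ \frac1{g(N)}\sum_{s=1}^{g(N)}\mu_{A_N^{(s)}}.
\end{equation}
\end{defi}

Matrices of different sizes may depend on each other in any way. Weak convergence is tested against bounded continuous functions, and vague convergence against continuous functions of compact support.

To describe the limit, let $B$ be a $k_i\times k_i$ hollow GOE matrix indexed by $S$, and put
\begin{equation}\label{eq:H}
H\ =\ B+\frac{k-1}{w_i}I+\Delta,\qquad \Delta\ =\ w_i\diag(\beta_u)_{u\in S}.
\end{equation}
Let $\nu_b$ be the expected spectral measure of $H$, so that $\int\phi\,d\nu_b=\frac1{k_i}\E\Tr\phi(H)$. When $k\mid N$ we have $\Delta=0$. Thus $\nu_0$ has mean $(k-1)/w_i$ and centered moments $\frac1{k_i}\E\Tr B^m$, and these determine it because it has Gaussian tails.

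\begin{thm}\label{thm:main}
Suppose $g(N)\gg N^\delta$ for some $\delta>0$, and let $N\to\infty$ with $N\equiv b\pmod k$. Then almost surely $\overline\mu_N\to\nu_b$ vaguely. Moreover, almost surely $\overline\mu_N\to\nu_b$ weakly if at least one of the following holds:
\begin{enumerate}
\item[(i)] $g(N)=O(N^K)$ for some $K$;
\item[(ii)] $\|a\|_{d(N)}\le N^{1-\epsilon}$ for some $\epsilon\in(0,1)$ and all large $N$.
\end{enumerate}
\end{thm}

Condition (ii) puts no upper bound on $g$. It holds for every permitted $n$ if $\log\|a\|_p$ grows at most polynomially in $p$, as it does for bounded entries and for Gaussian, exponential or lognormal tails. It also holds for every $a$ if $n$ grows slowly enough.

\begin{rem}\label{rem:compare}
Theorem \ref{thm:main} is \cite[Theorem 1.11]{CLMY} with three corrections. The first is the translation by $(k-1)/w_i$, which is computed in \cite{CLMY} but left out of that statement. The other two are the dependence on $N$ modulo $k$ and the alternative (i) or (ii). The next proposition shows that the statement is false without them, and that the exponent $1$ in (ii) is sharp.
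\end{rem}

\begin{prop}\label{prop:sharp}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $b\neq0$, then $\nu_b\ne\nu_0$.
\item[(b)] If $\|a\|_{d(N)}/N$ is unbounded along $N\equiv b\pmod k$, then there is a function $g(N)\ge N$ for which the total masses $\overline\mu_N(\R)$ are almost surely unbounded along this progression. For every permitted $n$ there is such an $a$ with mean $0$, variance $1$ and all moments finite.
\end{enumerate}
\end{prop}

A blip with one eigenvalue needs neither averaging nor any growth condition. The following is an almost sure form of \cite[Theorem 1.9]{CLMY}, with the residue of $N$ taken into account.

\begin{thm}\label{thm:dirac}
If $k_i=1$ and $N\to\infty$ with $N\equiv b\pmod k$, then almost surely $\mu_{A_N}$ converges weakly to the point mass at $\frac{k-1}{w_i}+w_i\beta_i$.
\end{thm}

The idea of the proof is that the hollow GOE is already visible inside $A_N$. For $u\ne u'$ in $S$, add up the entries in $J_u\times J_{u'}$ and normalize. The resulting sums are independent and nearly Gaussian, while the blocks $J_u\times J_u$ contain no randomness at all. A Schur complement shows that the rest of the matrix only translates the blip. The weight is removed afterwards by evaluating it at the eigenvalues, so it is never expanded, and no trace of a power higher than the fourth is needed.

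We separate the blip from the rest of the spectrum in \S\ref{sec:split}, locate its eigenvalues in \S\ref{sec:blip}, and deduce the two theorems in \S\ref{sec:conv}. Appendix \ref{app:ros} proves a standard moment inequality. Appendix \ref{app:sharp} proves Proposition \ref{prop:sharp}, which the theorems do not use.

\section{The Split Behavior}\label{sec:split}

In this section we show that three simple bounds hold with very high probability, and use the first to pick out the blip. From now on $N$ is large. Implied constants depend neither on $N$ nor on the sampled matrix, and $O(\cdot)$ for a matrix refers to its operator norm. Eigenvalues are listed in increasing order.

We use two facts about real symmetric matrices (see \cite[Chapter 4]{HJ}). \emph{Weyl's inequality} states that $|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|_{\op}$ for all $j$. \emph{Sylvester's law of inertia} states that if $L$ is invertible, then $M$ and $L^TML$ have the same numbers of negative, zero and positive eigenvalues. We also use a crude form of Rosenthal's inequality \cite{Ros}, proved in Appendix \ref{app:ros}.

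\begin{lem}\label{lem:ros}
Let $p\ge2$ be an even integer, and let $\xi_1,\dots,\xi_m$ be independent copies of a mean zero variable $\xi\in L^p$. Then
\begin{equation}
\|\xi_1+\dots+\xi_m\|_p\ \le\ p\max\left(m^{1/2}\|\xi\|_2,\ m^{1/p}\|\xi\|_p\right)\ \le\ p\sqrt m\,\|\xi\|_p .
\end{equation}
\end{lem}

As in \cite{BCDHMSTPY,CLMY}, we split off the random part $X$ of $A_N$, obtained by replacing every $w_u$ by $0$. The vectors $v_u=N_u^{-1/2}\one_{J_u}$ are orthonormal, and $A_N=X+\sum_uw_uN_uv_uv_u^T$. Hence
\begin{equation}\label{eq:split}
A_N\ =\ Z+P,\qquad Z\ =\ \frac Nk\sum_{u=1}^kw_uv_uv_u^T,\qquad P\ =\ X+\sum_{u=1}^kw_u\beta_uv_uv_u^T .
\end{equation}

\begin{defi}
We call $A_N$ \textbf{typical} if, for all $1\le u,u'\le k$,
\begin{equation}\label{eq:typical}
\|X\|_{\op}\le N^{4/5},\qquad |v_u^TXv_{u'}|\le N^{1/5},\qquad \left|\langle Xv_u,Xv_{u'}\rangle-\frac{k-1}{k}N\one_{u=u'}\right|\le N^{4/5}.
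\end{equation}
We write $\pi_N$ for the probability that $A_N$ is not typical.
\end{defi}

\begin{lem}\label{lem:typical}
For every $K>0$ we have $\pi_N=O_K(N^{-K})$.
\end{lem}

\begin{proof}
Fix an even $p$. We apply Lemma \ref{lem:ros} to each of the three quantities.

For $j\ne l$, the entry $(X^2)_{jl}$ is the sum of $a_{jh}a_{hl}$ over $h\not\equiv j,l\pmod k$. These terms are i.i.d.\ with mean zero, so $\|(X^2)_{jl}\|_{2p}=O_p(\sqrt N)$. The triangle inequality gives $\|(X^2)_{jj}\|_{2p}=O_p(N)$. Therefore $\Tr X^4=\sum_{j,l}((X^2)_{jl})^2$, which bounds $\|X\|_{\op}^4$, has $L^p$ norm $O_p(N^3)$.

Next, $v_u^TXv_u=0$, while for $u\ne u'$
\begin{equation}\label{eq:blocksum}
v_u^TXv_{u'}\ =\ \frac1{\sqrt{N_uN_{u'}}}\sum_{j\in J_u,\ l\in J_{u'}}a_{jl}
\end{equation}
has $L^p$ norm $O_p(1)$.

Finally, $Xv_u$ vanishes on $J_u$, so
\begin{equation}
\langle Xv_u,Xv_{u'}\rangle\ =\ \sum_{h\notin J_u\cup J_{u'}}\Bigg(\frac1{\sqrt{N_u}}\sum_{j\in J_u}a_{hj}\Bigg)\Bigg(\frac1{\sqrt{N_{u'}}}\sum_{l\in J_{u'}}a_{hl}\Bigg).
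\end{equation}
Different values of $h$ involve disjoint sets of entries, so the summands are i.i.d. They have mean $\one_{u=u'}$ and, by Cauchy--Schwarz, $L^p$ norm $O_p(1)$. When $u=u'$ there are $\frac{k-1}kN+O(1)$ of them. Hence the third quantity in \eqref{eq:typical} has $L^p$ norm $O_p(\sqrt N)$.

By Markov's inequality, each bound in \eqref{eq:typical} fails with probability $O_p(N^{-p/5})$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

The eigenvalues of $Z$ are the $k$ numbers $w_uN/k$ together with $N-k$ zeros. For typical $A_N$ we have $P=O(N^{4/5})$, so Weyl's inequality gives
\begin{equation}\label{eq:regimes}
\lambda_j(A_N)\ =\ \lambda_j(Z)+O(N^{4/5})\qquad(1\le j\le N).
\end{equation}
Let $q$ be the number of eigenvalues of $Z$ less than $\theta$; the next $k_i$ are equal to $\theta$. For any $A_N$, typical or not, define the centered blip eigenvalues and their unweighted probability measure by
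\begin{equation}
t_j\ =\ \lambda_{q+j}(A_N)-\theta\quad(1\le j\le k_i),\qquad\qquad \rho_{A_N}\ =\ \frac1{k_i}\sum_{j=1}^{k_i}\delta_{t_j}.
\end{equation}

\section{The Blip Spectral Measure}\label{sec:blip}

We first compute the $t_j$ up to a small error, and then show that $\mu_{A_N}$ is close to $\rho_{A_N}$. Both estimates are deterministic consequences of \eqref{eq:typical}.

\subsection{Reducing to a $k_i\times k_i$ matrix}

Let $B_N=(v_u^TXv_{u'})_{u,u'\in S}$.

\begin{prop}\label{prop:schur}
If $A_N$ is typical, then for $1\le j\le k_i$
\begin{equation}
t_j\ =\ \lambda_j(B_N+\Delta)+\frac{k-1}{w_i}+O(N^{-1/5}).
\end{equation}
\end{prop}

\begin{proof}
Work in an orthonormal basis that begins with the $v_u$ for $u\in S$, followed by the other $v_u$. Separating the first $k_i$ coordinates, we have
\begin{equation}
Z-\theta I\ =\ \begin{pmatrix}0&0\\0&D\end{pmatrix},\qquad P\ =\ \begin{pmatrix}B_N+\Delta&C^T\\C&R\end{pmatrix}.
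\end{equation}
Here $D$ is diagonal, with entries $(w_u-w_i)N/k$ for $u\notin S$ followed by $N-k$ entries $-\theta$. All of these have absolute value $\gg N$, and $q$ of them are negative.

The column of $C$ indexed by $u\in S$ lists all but the first $k_i$ coordinates of $Xv_u$. By \eqref{eq:typical}, the first $k$ coordinates of $Xv_u$ are $O(N^{1/5})$, and on the remaining ones $-D^{-1}$ is multiplication by $1/\theta$. The last bound in \eqref{eq:typical} therefore gives $C=O(\sqrt N)$ and
\begin{equation}\label{eq:shift}
-C^TD^{-1}C\ =\ \frac1\theta\Big(\langle Xv_u,Xv_{u'}\rangle\Big)_{u,u'\in S}+O(N^{-3/5})\ =\ \frac{k-1}{w_i}I+O(N^{-1/5}).
\end{equation}

Now fix $j$ and put $F=D+R-t_jI$. Both $R$ and, by \eqref{eq:regimes}, $t_j$ are $O(N^{4/5})$. By Weyl's inequality $F$ is invertible, has $q$ negative eigenvalues, and satisfies $F^{-1}=O(1/N)$. Thus
\begin{equation}\label{eq:inverse}
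F^{-1}-D^{-1}\ =\ F^{-1}(D-F)D^{-1}\ =\ O(N^{-6/5}).
\end{equation}
With $G=B_N+\Delta-C^TF^{-1}C$, block elimination gives
\begin{equation}
L^T\big(A_N-(\theta+t_j)I\big)L\ =\ \begin{pmatrix}G-t_jI&0\\0&F\end{pmatrix},\qquad L\ =\ \begin{pmatrix}I&0\\-F^{-1}C&I\end{pmatrix}.
\end{equation}
By the definition of $t_j$, the matrix $A_N-(\theta+t_j)I$ has fewer than $q+j$ negative eigenvalues and at least $q+j$ non-positive ones. By Sylvester's law the same is true of the block diagonal matrix, in which $F$ accounts for exactly $q$ of each. So $G-t_jI$ has fewer than $j$ negative eigenvalues and at least $j$ non-positive ones; that is, $t_j=\lambda_j(G)$.

By \eqref{eq:shift} and \eqref{eq:inverse} we have $G=B_N+\Delta+\frac{k-1}{w_i}I+O(N^{-1/5})$, and Weyl's inequality completes the proof.
\end{proof}

\begin{cor}\label{cor:joint}
As $N\to\infty$ with $N\equiv b\pmod k$, the vector $(t_1,\dots,t_{k_i})$ converges in distribution to $(\lambda_1(H),\dots,\lambda_{k_i}(H))$. In particular, $\E\int\phi\,d\rho_{A_N}\to\int\phi\,d\nu_b$ for every bounded continuous $\phi$.
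\end{cor}

\begin{proof}
The diagonal of $B_N$ is zero. Its entries above the diagonal are the normalized sums \eqref{eq:blocksum}, which involve disjoint sets of independent copies of $a$. By the central limit theorem, $B_N\to B$ in distribution. Since ordered eigenvalues are continuous and $\pi_N\to0$, the claim follows from Proposition \ref{prop:schur}.
\end{proof}

\subsection{Removing the weight}

\begin{lem}\label{lem:weight}
The total variation of $\mu_{A_N}-\rho_{A_N}$ tends to $0$ uniformly over typical $A_N$.
\end{lem}

\begin{proof}
The value $f(\lambda_j(Z)/\theta)$ is $1$ for $q<j\le q+k_i$ and $0$ for all other $j$. As $f$ is Lipschitz on bounded sets, \eqref{eq:regimes} shows that $f(\lambda_j(A_N)/\theta)$ differs from it by at most $KN^{-1/5}$, for a constant $K$. The total variation is therefore at most
\begin{equation}
\big(1+KN^{-1/5}\big)^{2n}-1+N\big(KN^{-1/5}\big)^{2n},
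\end{equation}
which tends to $0$ because $n=o(N^{1/5})$ and $n\to\infty$.
\end{proof}

\section{Almost Sure Convergence of the Blip Spectral Measure}\label{sec:conv}

We treat a blip with a single eigenvalue first, and then the averaged measure.

\subsection{A blip of size $1$}

\begin{proof}[Proof of Theorem \ref{thm:dirac}]
By Lemma \ref{lem:typical} and Borel--Cantelli, almost surely $A_N$ is typical for all large $N$. Since $k_i=1$ we have $B_N=0$, so Proposition \ref{prop:schur} gives $t_1\to\frac{k-1}{w_i}+w_i\beta_i$. Now apply Lemma \ref{lem:weight}.
\end{proof}

\subsection{The averaged measure}

We repeatedly use the fact that non-negative random variables with summable expectations tend to $0$ almost surely.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\overline\rho_N$ be the average of the measures $\rho_{A_N^{(s)}}$ over $1\le s\le g(N)$. For bounded continuous $\phi$ and even $p$, Lemma \ref{lem:ros} gives
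\begin{equation}
\E\left|\int\phi\,d\overline\rho_N-\E\int\phi\,d\rho_{A_N}\right|^p\ =\ O_{p,\phi}\big(g(N)^{-p/2}\big),
\end{equation}
which is summable when $p>2/\delta$. By Corollary \ref{cor:joint}, $\int\phi\,d\overline\rho_N\to\int\phi\,d\nu_b$ almost surely. Letting $\phi$ run over a countable uniformly dense subset of $C_c(\R)$, we find that almost surely $\overline\rho_N\to\nu_b$ vaguely. As these are probability measures, the convergence is also weak.

It remains to compare $\overline\mu_N$ with $\overline\rho_N$. If $|\phi|\le1$ and $\phi$ vanishes outside an interval $U$, then Lemma \ref{lem:weight} gives
\begin{equation}
\left|\int\phi\,d\overline\mu_N-\int\phi\,d\overline\rho_N\right|\ \le\ o(1)+Y_N(U),
\end{equation}
where
\begin{equation}
Y_N(U)\ =\ \frac1{g(N)}\sum_{s:\ A_N^{(s)}\text{ not typical}}\Big(1+\mu_{A_N^{(s)}}(U)\Big).
\end{equation}
So it suffices to show that $Y_N(U)\to0$ almost surely, for each $U=[-m,m]$ with $m\in\N$ in the vague case and for $U=\R$ in the weak case.

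\emph{Vague convergence.} An eigenvalue with $|\lambda-\theta|\le m$ has weight $(1+O_m(1/N))^{2n}\le2$ for large $N$. Hence $\E Y_N([-m,m])\le(1+2N)\pi_N$, which is summable by Lemma \ref{lem:typical}.

\emph{Weak convergence under} (i). We have $\PP(Y_N(\R)\ne0)\le g(N)\pi_N$, which is again summable.

\emph{Weak convergence under} (ii). Let $T=N^{-2}\sum(a_{jl}^2-1)$, summed over the random entries above the diagonal. Every eigenvalue of $A_N$ satisfies $(\lambda/\theta)^2\le\theta^{-2}\Tr A_N^2=O(1+|T|)$. Its weight is therefore at most $K^d(1+|T|^{d/2})$ for a constant $K$. Since $d=O(\log\log N)$ we have $K^d\le N$, and so
\begin{equation}
\mu_{A_N}(\R)\ \le\ N^2\big(1+|T|^{d/2}\big).
\end{equation}
The integer $d/2$ is even and $\|a^2-1\|_{d/2}\le2\|a\|_d^2$. Lemma \ref{lem:ros}, condition (ii) and $d\to\infty$ now give
\begin{equation}
\|T\|_{d/2}\ =\ O\Big(d\max\big(N^{-1},\,N^{4/d-2}\|a\|_d^2\big)\Big)\ =\ o(N^{-\epsilon}).
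\end{equation}
Thus $\E Y_N(\R)\le(1+N^2)\pi_N+N^{2-\epsilon d/2}$ for large $N$, and this is summable.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:ros}}\label{app:ros}

Let $M$ be the maximum in the statement. The bound $m\E|\xi|^s\le M^s$ holds for $s=2$ and $s=p$, and hence for $2\le s\le p$ by H\"older's inequality. Expand $\E(\xi_1+\dots+\xi_m)^p$, and group the terms by the partition of the $p$ factors into sets with equal index. A partition with a singleton contributes $0$. One with parts of sizes $s_1,\dots,s_l\ge2$ contributes at most $\prod_{h=1}^l\big(m\E|\xi|^{s_h}\big)\le M^p$. There are at most $p^p$ partitions, which proves the first inequality. The second holds because $p\ge2$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

(a) By \eqref{eq:H},
\begin{equation}
\int\Big(x-\frac{k-1}{w_i}\Big)^2d\nu_b(x)\ =\ \frac1{k_i}\E\Tr(B+\Delta)^2\ =\ k_i-1+\frac{w_i^2}{k_i}\sum_{u\in S}\beta_u^2 .
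\end{equation}
Every $\beta_u$ vanishes when $b=0$, and none does when $b\ne0$.

(b) Since $f$ is a non-constant polynomial, there are constants $c,K>0$ such that $f(\lambda/\theta)^{2n}\ge(c|\lambda|/N)^d$ whenever $|\lambda|\ge KN$. Some eigenvalue of $A_N$ has absolute value at least $|a_{12}|$. Therefore $k_i\,\mu_{A_N}(\R)\ge(c|a_{12}|/N)^d-(cK)^d$, the right side being negative when $|a_{12}|<KN$. Taking expectations,
\begin{equation}
k_i\,\E\mu_{A_N}(\R)\ \ge\ \big(c\|a\|_d/N\big)^d-(cK)^d ,
\end{equation}
so the expected masses are unbounded. Each of them is finite, because $\mu_{A_N}(\R)$ is a polynomial in the entries. By the weak law of large numbers, for each $N$ we may choose $g(N)\ge N$ so large that
\begin{equation}
\PP\big(\overline\mu_N(\R)<\E\mu_{A_N}(\R)-1\big)\ \le\ N^{-2}.
\end{equation}
By Borel--Cantelli, the masses $\overline\mu_N(\R)$ are almost surely unbounded.

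To construct $a$, take a symmetric variable $\xi$ with $\PP(|\xi|=m^3)=c_0m^{-d(m)}$ for $m\ge1$, where $c_0\le1$ is the normalizing constant. Since $d(m)\to\infty$, this distribution is well defined and has finite moments of all orders. The term $m=N$ alone gives $\|\xi\|_{d(N)}\ge c_0N^2$. Hence $a=\xi/\|\xi\|_2$ has the required properties. \qed

\end{document}
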